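# Damped Shapley Interactions: Stable Weightings of Interaction Orders Are Dirichlet Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley Interaction Index (SII) extends the Shapley value (SV) from single features to groups, and KernelSHAP-IQ uses it to rebuild a game in stages, one interaction order at a time. Stopping after $k$ stages gives the $k$-Shapley values. We ask what happens when the stages are damped instead, with a weight $c_k$ on order $k$. We prove that bounded games stay bounded, uniformly in the number of players $n$, if and only if $c_k=\sum_{m\in\mathbb Z\setminus\{0\}}a_m m^{-k}$ with $\sum|a_m|<\infty$. This sum equals the worst-case amplification. The same condition decides whether the damped game can be estimated with a budget independent of $n$. We also classify the weightings that are stable in least squares, that have polynomial amplification, and that preserve monotonicity or convexity. In particular, geometric damping $m^{-k}$ is stable only for integer $m$, where it describes players arriving in $m$ random batches. For every other real $m>1$, the amplification is asymptotic to $2|\sin\pi m|\,n!/(\pi m)^{n+1}$.

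## 1. Introduction

Explanations based on the SV (Shapley, 1953) describe a model by one number per feature. The SII (Grabisch & Roubens, 1999) adds one number for every group of features, and these numbers determine the underlying game up to a constant. Since there are exponentially many of them, practitioners report the $k$-Shapley values ($k$-SII) of Bordt & von Luxburg (2023), which use only the orders up to $k$.

Fumagalli et al. (2024) showed that the approximation $\hat\nu_k$ induced by $k$-SII is built in stages. The first stage is the additive game of SVs, and stage $k$ adds a correction that depends only on the SII of order $k$. Their algorithm KernelSHAP-IQ fits each correction to the residual of the previous stages. Every stage thus receives weight one or weight zero.

In boosting and in Fourier analysis, such a hard cutoff is routinely replaced by gradual damping. For Banzhaf interactions, multiplying order $k$ by $\rho^k$ gives the noise operator, which averages the game for every $\rho\in[-1,1]$ (O'Donnell, 2014). The corresponding question for the SII appears not to have been asked:

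> *Which weightings of the stages keep a bounded game bounded, or a monotone game monotone?*

The answer depends on arithmetic properties of the weights. Suppose that after each stage a coin decides whether to run another one, and that we average the resulting approximations. If the coin continues with probability $1/2$ or $1/3$, every monotone game with values in $[0,1]$ yields another such game. If it continues with probability $2/5$, the conjunction of 60 features yields values near $10^9$.

**Contribution.** We answer the question for all weightings, which we call *schedules*.

1. **A noise operator for the SII.** The schedule $m^{1-k}$ computes marginal contributions under random arrival in $m$ batches (Proposition 3.1). This characterizes the SII as the eigenvectors of a Markov chain (Corollary 3.2).
2. **Classification of stable schedules.** Stability, estimation with a dimension-free budget, and representation as an absolutely summable Dirichlet series are equivalent (Theorem 3.3). We also settle polynomial amplification (Theorem 3.4) and least squares stability (Theorem 3.5).
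3. **Classification of shape-preserving schedules.** The efficient schedules that preserve monotonicity are the mixtures of batch games, their duals, and the SV (Theorem 3.7).
4. **Sharp rates of failure.** For non-integer $m$, we find the exact asymptotic amplification and a transition at $m\approx0.128\,n$ (Theorem 3.8).

**Related Work.** The expansion of a game in its SII with Bernoulli coefficients goes back to Grabisch (1997) and Grabisch et al. (2000). Muschalik et al. (2024) compare the faithfulness of its truncations empirically. Recent theory treats regression estimators (Fumagalli et al., 2026a;b), the variance of interaction estimates (Thies et al., 2026), and the cost of exact values at a given order (Uribarri & Matakos, 2026). These works estimate indices of fixed order and do not classify weightings across orders. Hamiache (2001) characterizes the SV by invariance under a different transformation of the game.

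Several of our ingredients are classical. In one variable, Proposition 3.1 is Raabe's multiplication formula, which says that Bernoulli polynomials are eigenfunctions of the transfer operator of $y\mapsto my \bmod 1$ (Gaspard, 1992). The role of integers recalls the factorizations of the uniform distribution (Lewis, 1967). Our Markov chain is the inverse riffle shuffle, observed through the set of cards above a marked card (Athanasiadis & Diaconis, 2010). Its spectrum follows from Bidigare et al. (1999) and Brown & Diaconis (1998), and eigenvectors of the full shuffle are given by Diaconis et al. (2014). Positive multipliers of *orthogonal* expansions are surveyed by Bakry & Huet (2008), whereas the expansion studied here is not orthogonal. Theorem 3.5 uses the multiplier theorem of Hedenmalm et al. (1997). To our knowledge, the link of this chain to the SII and the classifications are new.

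## 2. From Truncated to Damped Interactions

**Notations.** The players are $N=\{1,\dots,n\}$, and coalitions $S,T$ have sizes $s,t$. A game is any function $\nu:\mathcal P(N)\to\mathbb R$. We write $\mathbb Z^*=\mathbb Z\setminus\{0\}$, $B_k$ for the Bernoulli numbers with $B_1=-1/2$, and $B_k(y)$ for the Bernoulli polynomials. The oscillation of a game is $\operatorname{osc}\nu=\max\nu-\min\nu$. Its standard deviation $\operatorname{sd}\nu$ is taken under
$$\omega(T)=\frac1{n+1}\binom nt^{-1}.$$
This distribution is uniform over coalition sizes, as in leverage score sampling for the SV (Musco & Witter, 2025).

With the discrete derivative $\Delta_S\nu(T)=\sum_{R\subseteq S}(-1)^{s-|R|}\nu(T\cup R)$, the SII is
$$\phi_\nu(S)=\sum_{T\subseteq N\setminus S}\frac{(n-s-t)!\,t!}{(n-s+1)!}\,\Delta_S\nu(T).$$

### 2.1. Stages and Schedules

Let $\lambda(k,\ell)=\sum_{r=1}^{\ell}\binom\ell rB_{k-r}$. By Proposition 3.2 of Fumagalli et al. (2024), the approximation induced by $k$-SII is
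$$\hat\nu_k(T)=\sum_{1\le |S|\le k}\phi_\nu(S)\,\lambda(s,|S\cap T|).$$
For $k\ge n$ it equals $\nu-\nu(\emptyset)$.

**Definition 2.1 (Damped Game).** A *schedule* is a real sequence $c=(c_k)_{k\ge1}$. The damped game is
$$\hat\nu_c(T)=\sum_{\emptyset\ne S\subseteq N}c_s\,\phi_\nu(S)\,\lambda(s,|S\cap T|).$$

This is the unique game that vanishes at $\emptyset$ and has SII $c_s\phi_\nu(S)$ for all $S\neq\emptyset$. If $c_1=1$, it has the same SVs and the same total payout as $\nu-\nu(\emptyset)$, and we call $c$ *efficient*. If $c_k=\Pr(K\ge k)$ for a random order $K$, then $\hat\nu_c=\mathbb E\,\hat\nu_K$. Schedules therefore include all averages of $k$-SII explanations.

### 2.2. Stability

**Definition 2.2 (Amplification).** Taking suprema over non-constant games on $n$ players, let
$$A_n(c)=\sup_\nu\frac{\operatorname{osc}\hat\nu_c}{\operatorname{osc}\nu},\qquad A(c)=\sup_nA_n(c),\qquad V(c)=\sup_n\sup_\nu\frac{\operatorname{sd}\hat\nu_c}{\operatorname{sd}\nu}.$$
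The schedule is *stable* if $A(c)<\infty$, and *least squares stable* if $V(c)<\infty$.

By linearity, these quantities also measure how errors in the game propagate to the damped game.

**Definition 2.3 (Estimability).** A schedule is *estimable* if there is a number $q$ with the following property. For every $n$ and $T$, some randomized, possibly adaptive algorithm evaluates a given game $\nu:\mathcal P(N)\to[-1,1]$ at most $q$ times and returns $\hat\nu_c(T)$ up to error $1$ with probability at least $2/3$.

## 3. Stable Damping of Shapley Interactions

We first construct a family of stable schedules and then show that it generates all of them. The proofs are collected in Appendix A.

### 3.1. Shapley Interactions via Random Batches

For an integer $m\ge1$, place each player independently and uniformly in one of the batches $H_1,\dots,H_m$. Let $H_{<j}$ be the union of the batches before $H_j$, and define
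$$P_m\nu(T)=\frac1m\sum_{j=1}^m\mathbb E\,\nu\big(H_{<j}\cup(T\cap H_j)\big),\qquad P_{-m}\nu(T)=P_m\nu(N\setminus T).$$
Each $P_m$, $m\in\mathbb Z^*$, is the transition operator of a Markov chain on coalitions. For $m=2$, the chain draws a uniform subset $H$ and moves from $T$ to $T\cap H$ or $T\cup H$ with equal probability.

**Proposition 3.1 (Batch Formula).** For all $m\in\mathbb Z^*$ and $S\subseteq N$, we have $\phi_{P_m\nu}(S)=m^{-s}\phi_\nu(S)$. For $m\ge1$, the damped game of the schedule $c_k=m^{1-k}$ is therefore the *batch game*
$$G_m\nu(T)=\mathbb E\sum_{j=1}^m\Big[\nu\big(H_{<j}\cup(T\cap H_j)\big)-\nu(H_{<j})\Big].$$

One batch gives back $\nu-\nu(\emptyset)$. As $m\to\infty$, ties disappear and $G_m\nu$ tends to $\hat\nu_1$. In between, $G_m\nu$ is a polynomial in $1/m$ whose coefficients are the stages of KernelSHAP-IQ. The Bernoulli weights $\lambda$ thus record the effect of ties in the arrival order.

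**Corollary 3.2.** Fix $S$. The SII $\nu\mapsto\phi_\nu(S)$ is the only linear functional $\psi$ such that $\psi(P_2\nu)=2^{-s}\psi(\nu)$ for all $\nu$, and $\psi(u_R)=\mathbf 1_{R=S}$ for the unanimity games $u_R(T)=\mathbf 1_{R\subseteq T}$ with $|R|=s$.

### 3.2. Classification of Stable Schedules

Our main result is the converse of Proposition 3.1.

**Theorem 3.3 (Stable Schedules).** The following are equivalent.

- (a) The schedule $c$ is stable.
- (b) There are real numbers $(a_m)_{m\in\mathbb Z^*}$ with $\sum|a_m|<\infty$ such that, for all $k\ge1$,
$$c_k=\sum_{m\in\mathbb Z^*}a_m\,m^{-k}.\tag{1}$$
- (c) The schedule $c$ is estimable.

In this case the $a_m$ are unique and
$$A(c)=\sum_{m\in\mathbb Z^*}|a_m|.$$
Moreover, $O(1+A(c)^2/\varepsilon^2)$ evaluations suffice for error $\varepsilon$ in Definition 2.3.

For example, $a_{\pm1}=\pm\frac12$ keeps exactly the odd orders and yields, up to a constant, the odd part of the game used by Fumagalli et al. (2026b). An efficient stable schedule with $c_k\to0$ has $a_{\pm1}=0$, so $1=c_1\le A(c)/2$. The fair coin schedule $2^{1-k}$ therefore has the least amplification among all such schedules.

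A bound independent of $n$ may seem demanding. Relaxing it to a polynomial bound frees finitely many weights and lets the coefficients $a_m$ grow, but the form (1) remains.

**Theorem 3.4 (Polynomial Amplification).** $A_n(c)$ is bounded by a polynomial in $n$ if and only if there are $k_0\ge1$ and real numbers $a_m$ with $\sum|a_m||m|^{-k_0}<\infty$ such that (1) holds for all $k\ge k_0$. In this case $A_n(c)=O(n^{k_0})$.

The same form is forced in least squares. Let $\mathcal H^\infty$ be the set of Dirichlet series $F(z)=\sum_{m\ge1}\alpha_mm^{-z}$ with real coefficients that converge in some half-plane and extend to a bounded holomorphic function on $\operatorname{Re}z>0$. Let $\|F\|_\infty$ be the supremum of $|F|$ there.

**Theorem 3.5 (Least Squares Stability).** $V(c)<\infty$ if and only if there are $F_+,F_-\in\mathcal H^\infty$ with $c_k=F_+(k)$ for even $k$ and $c_k=F_-(k)$ for odd $k$. In this case
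$$V(c)=\max\big(\|F_+\|_\infty,\|F_-\|_\infty\big).$$

**Corollary 3.6 (Admissible Rates).** Suppose that $A_n(c)$ is polynomially bounded or that $V(c)<\infty$. If $c$ has infinitely many non-zero terms, then
$$c_k=\big(a+(-1)^ka'+o(1)\big)\,m^{-k}$$
for an integer $m\ge1$ and some $(a,a')\ne(0,0)$. A non-zero schedule with finite support is neither stable nor least squares stable.

In particular, the schedule $\rho^k$ is stable, in either sense, exactly when $\rho$ belongs to
$$\mathcal R=\{0\}\cup\{1/m:m\in\mathbb Z^*\}.$$
The schedules $1/k$, $1/k!$ and $0.49^k$ all have superpolynomial amplification.

### 3.3. Monotone and Convex Games

Call a game *$j$-increasing* if $\Delta_S\nu\ge0$ for all $S$ of size $j$. The cases $j=1$ and $j=2$ are the monotone and the convex games.

**Theorem 3.7 (Shape Preservation).** Fix $j\ge1$. The map $\nu\mapsto\hat\nu_c$ preserves $j$-increasing games for every $n$ if and only if there is a finite non-negative measure $\theta$ on $\mathcal R$ with
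$$c_k=\int\rho^{\,k-j}\,d\theta(\rho)\qquad\text{for all }k\ge j,$$
where $0^0=1$.

For $j=1$, the points $\rho=1/m$, $\rho=-1/m$ and $\rho=0$ give the batch game $G_m\nu$, its dual $T\mapsto G_m\nu(N)-G_m\nu(N\setminus T)$, and $\hat\nu_1$. An efficient schedule preserves monotonicity exactly when its damped game is a fixed mixture of these.

### 3.4. Damping for a Given Number of Players

We now quantify the failure of the remaining geometric schedules, and allow the rate to depend on $n$. Let
$$\gamma=\frac1{2\pi}\max_{u>0}\frac{\log(1+u^2)}{u}\approx0.128.$$

**Theorem 3.8 (Geometric Schedules).** Let $m\ge1$ be real and $c_k=m^{-k}$.

- (a) For fixed $m$ and $n\to\infty$,
$$A_n(c)=\big(2|\sin\pi m|+o(1)\big)\frac{n!}{(\pi m)^{n+1}}.$$
- (b) If $m>\gamma n$, then
$$A_n(c)\le1+\frac{4e^{9n/(2m^2)}}{m-\gamma n}.$$
- (c) If $m\le\gamma n$, then, with an absolute constant $C$,
$$A_n(c)\ge\frac{|\sin\pi m|}{2n}\Big(\frac{\gamma n}{m}\Big)^{3n/4}-C\sqrt n.$$

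For any $\delta>0$, all rates with $m\ge(\gamma+\delta)n$ thus have amplification at most $1+O(1/n)$. For $m\le(\gamma-\delta)n$, the amplification is exponentially large unless $m$ is exponentially close to an integer. The next result constrains arbitrary schedules at each single $n$.

**Proposition 3.9.** There is an absolute constant $C$ such that $|c_{k+2}-c_k|\le C\,2^{-k}A_n(c)$ for all schedules $c$ and all $1\le k\le n-2$.

For instance, the uniform average of $\hat\nu_1,\dots,\hat\nu_n$ has $c_k=1-(k-1)/n$ for $k\le n$, and so its amplification is $\Omega(2^n/n)$. For Fourier series, the same average is Fejér's and has norm one.

## 4. An Example

The instability already occurs for the conjunction $\nu=u_N$, whose SII is $\phi_\nu(S)=1/(n-s+1)$. For $c_k=m^{1-k}$ and a single player $i$,
$$\hat\nu_c(\{i\})=\frac1n\sum_{k=1}^n\binom n{k-1}B_{k-1}\,m^{1-k}=\frac{B_n(m)-B_n}{n\,m^n}.$$
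Table 1 evaluates this formula. The true value is $\nu(\{i\})=0$, and the SV is $1/n$.

**Table 1.** The damped value of a single player in the conjunction of $n$ features.

| $n$ | $m=1$ | $m=3/2$ | $m=2$ | $m=5/2$ | $m=3$ |
|---|---|---|---|---|---|
| 20 | $0$ | $1.6\cdot10^{-2}$ | $9.5\cdot10^{-7}$ | $2.5\cdot10^{-5}$ | $1.5\cdot10^{-4}$ |
| 40 | $0$ | $8.7\cdot10^{7}$ | $9.1\cdot10^{-13}$ | $1.2\cdot10^{-1}$ | $4.5\cdot10^{-8}$ |
| 60 | $0$ | $1.9\cdot10^{22}$ | $8.7\cdot10^{-19}$ | $9.5\cdot10^{8}$ | $1.4\cdot10^{-11}$ |

## 5. Limitations

Our statements concern the worst case over games, and we report no experiments on trained models. A game with few players or only low-order interactions may tolerate an unstable schedule. By Corollary 3.6, non-zero stable schedules involve infinitely many orders, so their damped games are cheap to query but cannot in general be listed as a few coefficients. Theorem 3.5 uses the distribution $\omega$, and we have not treated the order-dependent regression weights of KernelSHAP-IQ.

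## 6. Conclusion and Future Work

The stages of KernelSHAP-IQ are, up to additive constants, the spectral components of a Markov chain in which players arrive in random batches. Combinations of these chains account for every stable and every monotonicity-preserving weighting of the orders, with the SV as a limiting case of the latter. As a consequence, Shapley interactions can be damped geometrically only at a discrete set of rates.

It remains open which other probabilistic interaction indices have a noise operator. It would also be useful to know whether batch games, which keep the SV and shrink all interactions, can serve as regularized targets for interaction estimators.

## A. Proofs

Appendix A.1 sets up the operators and three lemmas. The remaining subsections follow the order of Section 3.

### A.1. Preliminaries

We identify a game with its multilinear extension $f$ (Owen, 1972). For $x\in[0,1]^n$, the value $f(x)$ is the mean of $\nu$ when each player $i$ is present independently with probability $x_i$. The beta integral gives $\phi_\nu(S)=\int_0^1\partial_Sf(p\mathbf 1)\,dp$ for all $S$, and in particular $\phi_\nu(\emptyset)=\mathbb E_\omega\nu$.

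The operator $D=\sum_i\partial_i$ is nilpotent on multilinear polynomials, and $e^{yD}f(x)=f(x+y\mathbf 1)$. Let
$$Jf(x)=\int_0^1f(x+p\mathbf 1)\,dp,\qquad\text{so that}\qquad J=\frac{e^D-1}{D},\quad J^{-1}=\sum_{j\ge0}\frac{B_j}{j!}D^j.$$
Taylor expansion at $0$ gives $Jf=\sum_S\phi_\nu(S)x^S$, where $x^S=\prod_{i\in S}x_i$. Hence the SII are the coordinates of $\nu$ in the basis
$$b_S=J^{-1}x^S=\sum_{R\subseteq S}B_{s-|R|}\,x^R,\qquad b_S(T)=B_s+\lambda(s,|S\cap T|).$$

Let $\Pi_k\nu=\sum_{|S|=k}\phi_\nu(S)b_S$ and $M_c=\sum_{k\ge1}c_k\Pi_k$. Then $\hat\nu_c=M_c\nu-M_c\nu(\emptyset)$. These operators act on a polynomial in the same way if further, unused players are added. The game $M_c\nu$ has $\omega$-mean zero, so
$$\|M_c\nu\|_\infty\le\operatorname{osc}\hat\nu_c\le2A_n(c)\|\nu\|_\infty.\tag{2}$$
The outer inequality also holds for complex games, as one sees by multiplying by a phase and taking real parts.

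Let $\sigma_j(x)=\binom nj^{-1}\sum_{|S|=j}x^S$. For a polynomial $g(y)=\sum_jg_jy^j$ of degree at most $n$, let $\nu_g$ be the symmetric game with extension $\sum_jg_j\sigma_j$. This extension equals $g(p)$ at $p\mathbf 1$, so $\|g\|_\infty\le\|\nu_g\|_\infty$, where norms of functions are taken on $[0,1]$. Define a linear map $L$ on polynomials by
$$L1=0,\qquad LB_k(\cdot)=c_kB_k(\cdot)\quad(k\ge1).$$
Then $\int_0^1Lg=0$ for all $g$.

**Lemma A.1.** We have $M_c\nu_g=\nu_{Lg}$, and $\nu_g(T)=g(t/n)+O_g(1/n)$ uniformly in $T$. If $A(c)<\infty$, then $L$ extends to a bounded operator on $C[0,1]$ with $\operatorname{osc}Lg\le A(c)\operatorname{osc}g$ for real $g$. If $V(c)<\infty$, then $L$ extends to $L^2[0,1]$ with norm at most $V(c)$.

*Proof.* Since $D\sigma_j=j\sigma_{j-1}$, we have $D\nu_g=\nu_{g'}$. The game belonging to $B_k(\cdot)$ is therefore $J^{-1}\sigma_k$, which lies in the range of $\Pi_k$. This proves the first claim. The second follows from $\sigma_j(T)=\binom tj/\binom nj$.

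Under $\omega$, the size $t$ is uniform on $\{0,\dots,n\}$. As $n\to\infty$, the oscillation and the standard deviation of $\nu_g$ thus converge to those of $g$ on $[0,1]$, and likewise for $Lg$. Together with $\int Lg=0$, this gives the bounds for polynomials, which are dense in both spaces. ∎

**Lemma A.2.** Let $(\alpha_j)_{j\in\mathbb Z^*}$ be non-zero with $\sum|\alpha_j||j|^{-k_0}<\infty$ for some $k_0$. Let $m$ be the least positive integer with $(\alpha_m,\alpha_{-m})\ne(0,0)$. Then, as $k\to\infty$,
$$\sum_j\alpha_jj^{-k}=\big(\alpha_m+(-1)^k\alpha_{-m}+o(1)\big)m^{-k}.$$
In particular, the values of such a series for all large $k$ determine its coefficients.

*Proof.* Multiply by $m^k$ and apply dominated convergence to the terms with $|j|>m$. At least one of $\alpha_m\pm\alpha_{-m}$ is non-zero, so the series does not vanish for all large $k$. ∎

Write $e_j(y)=e^{2\pi\mathrm ijy}$, $\langle g,h\rangle=\int_0^1g\bar h$, and $\beta_k(y)=-(2\pi\mathrm i)^kB_k(y)/k!$. The classical Fourier series of the Bernoulli polynomials is
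$$\beta_k=\sum_{j\in\mathbb Z^*}j^{-k}e_j.\tag{3}$$
It converges in $L^2[0,1]$ for $k\ge1$, and in $C^r[0,1]$ for $k\ge r+2$.

**Lemma A.3.** Suppose that $L$ is bounded on $C[0,1]$ or on $L^2[0,1]$, and let $a_m=\langle Le_m,e_1\rangle$. Then the $a_m$ are real and (1) holds for $k\ge2$. In the $L^2$ case it also holds for $k=1$. For $j,l\in\mathbb Z^*$,
$$\langle Le_j,e_l\rangle=\begin{cases}a_{j/l}&\text{if }l\text{ divides }j,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Applying $L$ to (3) and pairing with $e_l$ gives
$$\sum_j\langle Le_j,e_l\rangle\,j^{-k}=c_k\,l^{-k}$$
for the stated $k$. The coefficients on the left are bounded. For $l=1$ this is (1), and Lemma A.2 applied to imaginary parts shows that the $a_m$ are real. For general $l$, the right side equals $\sum_ma_m(lm)^{-k}$, and Lemma A.2 lets us compare coefficients. ∎

### A.2. Proof of Proposition 3.1 and Corollary 3.2

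For real $\rho\ne0$, let $U_\rho=\sum_{k\ge0}\rho^k\Pi_k$ and $Z_\rho f(x)=f(\rho x)$. Then $U_\rho=J^{-1}Z_\rho J$ and $DZ_\rho=\rho Z_\rho D$. Therefore
$$U_\rho=Z_\rho\,\Psi_\rho(D),\qquad\Psi_\rho(z)=\rho\,\frac{e^z-1}{e^{\rho z}-1}.\tag{4}$$
For an integer $m\ge1$, we have $\Psi_{1/m}(z)=\frac1m\sum_{j=1}^me^{(j-1)z/m}$, so
$$U_{1/m}f(x)=\frac1m\sum_{j=1}^mf\Big(\frac{x+(j-1)\mathbf 1}{m}\Big).$$
Players belong to $H_{<j}\cup(T\cap H_j)$ independently with probabilities $(\mathbf 1_{i\in T}+j-1)/m$. Hence $U_{1/m}=P_m$.

Next, $\Psi_{-1}(z)=e^z$ gives $U_{-1}f(x)=f(\mathbf 1-x)$. Thus $U_{-1/m}=U_{-1}U_{1/m}=P_{-m}$, which proves the first claim. For $c_k=m^{1-k}$, it follows that $\hat\nu_c=m\big(P_m\nu-P_m\nu(\emptyset)\big)=G_m\nu$.

For the corollary, $P_2$ is diagonal in the basis $(b_R)$ with eigenvalues $2^{-|R|}$. The first condition therefore says that $\psi$ is a linear combination of the SII of order $s$. Since $\phi_{u_R}(R')=\mathbf 1_{R=R'}$ for $|R|=|R'|$, the second condition fixes the coefficients. ∎

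### A.3. Proof of Theorem 3.3

Uniqueness follows from Lemma A.2. We prove the remaining claims in four steps:

- (b) implies (a) and (c), with $A(c)\le\sum|a_m|$.
- (a) implies (1) for $k\ge2$, with $\sum|a_m|\le A(c)$.
- (a) implies (1) for $k=1$.
- (c) implies (a).

**Step 1.** Under (b), Proposition 3.1 gives
$$\hat\nu_c(T)=\sum_ma_m\big(P_m\nu(T)-P_m\nu(\emptyset)\big).$$
Markov operators do not increase oscillation, so $A(c)\le\|a\|_1$.

For estimation we may assume $a\neq0$. Draw $m$ with probability $|a_m|/\|a\|_1$, and run one step of $P_m$ from $T$ and from $\emptyset$ to obtain $T'$ and $T''$. Then $\|a\|_1\operatorname{sgn}(a_m)(\nu(T')-\nu(T''))$ is unbiased for $\hat\nu_c(T)$ and bounded by $2\|a\|_1$. By Chebyshev's inequality, an average of $\lceil12\|a\|_1^2/\varepsilon^2\rceil$ copies has error at most $\varepsilon$ with probability at least $2/3$.

**Step 2.** Assume (a). Lemmas A.1 and A.3 give (1) for $k\ge2$. To bound $\|a\|_1$, we use the normalized Fejér kernel
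$$\Lambda_d=\Big|\frac1d\sum_{l=0}^{d-1}e_l\Big|^2=\sum_lw_le_l,\qquad w_0=\frac1d,\quad\sum_lw_l=1.$$
It takes values in $[0,1]$. As $d\to\infty$, it tends to zero uniformly outside any neighborhood of $0$ in $\mathbb R/\mathbb Z$. For $x\in[0,1]$, put $g_{m,x}(y)=\Lambda_d(my-x)$. By Lemma A.3 and $L1=0$,
$$\int_0^1(Lg_{m,x})(x)\,dx=\sum_{l\ne0}w_l\langle Le_{lm},e_l\rangle=\Big(1-\frac1d\Big)a_m.\tag{5}$$

Fix $m_0$, and for $x,x'\in[0,1]$ let
$$h_{x,x'}=\sum_{0<|m|\le m_0}\operatorname{sgn}(a_m)\,(g_{m,x}-g_{m,x'}).$$
Integrate $(Lh_{x,x'})(x)-(Lh_{x,x'})(x')$ over $x$ and $x'$. The mixed terms vanish because $\int Lg=0$, and the others are given by (5). The oscillation bound of Lemma A.1 then yields
$$2\Big(1-\frac1d\Big)\sum_{0<|m|\le m_0}|a_m|\le2A(c)\iint\|h_{x,x'}\|_\infty\,dx\,dx'.$$

For almost all $(x,x')$, the numbers $1,x,x'$ are linearly independent over $\mathbb Q$. The finite sets $\{y:my=x\}$ and $\{y:my=x'\}$ in $\mathbb R/\mathbb Z$, for $0<|m|\le m_0$, are then pairwise disjoint. The summands of $h_{x,x'}$ concentrate on these sets, so $\limsup_d\|h_{x,x'}\|_\infty\le1$. Also $\|h_{x,x'}\|_\infty\le4m_0$ everywhere. The reverse Fatou lemma gives $\sum_{0<|m|\le m_0}|a_m|\le A(c)$, and we let $m_0\to\infty$.

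**Step 3.** By Step 1, the schedule $\tilde c_k=\sum_ma_mm^{-k}$ is stable. Thus $c-\tilde c$ is stable and supported on $k=1$. To conclude that it vanishes, we show that $\nu\mapsto\hat\nu_1$ is unstable.

Let $n$ be even, split $N$ into halves $N_+$ and $N_-$, and put
$$z(T)=|T\cap N_+|-|T\cap N_-|,\qquad\nu(T)=\operatorname{sgn}z(T).$$
For $0<t<n$, the coefficient of $\nu(T)$ in the SV of $i$ is larger for $i\in T$ than for $i\notin T$, by $(t-1)!(n-t-1)!/(n-1)!$. Since $|z(T)|\ge1$ for odd $t$,
$$\hat\nu_1(N_+)-\hat\nu_1(N_-)=\sum_{0<|T|<n}\frac{(t-1)!(n-t-1)!}{(n-1)!}|z(T)|\ge\sum_{t<n,\ t\text{ odd}}\frac n{t(n-t)}.$$
Each summand is at least $1/t$, so the sum is unbounded in $n$, while $\operatorname{osc}\nu=2$.

**Step 4.** Assume (c), and write $\hat\nu_c(T)=\sum_Rv_{N,T}(R)\nu(R)$. The *mass* of a family of coalitions is the sum of $|v_{N,T}|$ over it. We first show that there are at most $3q$ pairwise disjoint families of mass greater than $2$, following the block sensitivity argument of Nisan (1991).

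Suppose there were more. On the zero game, the algorithm would query one of these families with probability less than $1/3$. With probability greater than $1/3$, it would then avoid this family and return a number in $[-1,1]$. These runs are unchanged on the game that equals $\operatorname{sgn}v_{N,T}$ on the family and zero elsewhere. The correct answer for that game exceeds $2$, which contradicts the success probability.

Now suppose that $t>3q$ and $n-t>3q$. The vector $v_{N,T}$ is invariant under permutations of $N$ that preserve $T$. Apart from the fixed coalitions $\emptyset,T,N\setminus T,N$, every orbit has more than $3q$ elements, so each of its elements has mass at most $2$. Grouping these coalitions greedily into families of mass in $(2,4]$ shows that their total mass is at most $C_1=12q+2$.

Since unused players have no effect, for $N_0\subseteq N$ the vector $v_{N_0,T\cap N_0}$ is the push-forward of $v_{N,T}$ under $R\mapsto R\cap N_0$. Take $N_0=\{i,j\}$ with $i\in T$ and $j\notin T$. The four fixed coalitions have distinct images, so their total mass is at most $C_1+C_2$, where $C_2=\|v_{\{1,2\},\{1\}}\|_1$. Hence $\|v_{N,T}\|_1\le2C_1+C_2$.

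Every pair $(N_0,T_0)$ is a restriction of such a pair $(N,T)$, and push-forwards do not increase the $\ell^1$ norm. The bound therefore holds for all pairs. Finally, $\hat\nu_c$ is unchanged when we shift $\nu$ so that $\|\nu\|_\infty=\frac12\operatorname{osc}\nu$. Thus $A(c)\le2C_1+C_2$. ∎

### A.4. Proof of Theorem 3.4

**Sufficiency.** Operator norms refer to the supremum norm. For $s=k$, we have $|\phi_\nu(S)|\le2^k\|\nu\|_\infty$. The bound $|B_j|\le j!$ gives $\|b_S\|_\infty\le e\,k!$. Hence $\|\Pi_k\|\le e(2n)^k$. Let
$$Q_m=\sum_{k\ge k_0}m^{-k}\Pi_k=P_m-\sum_{0\le k<k_0}m^{-k}\Pi_k.$$
Using the first expression for $|m|\ge4n$ and the second for $|m|<4n$, we obtain $\|Q_m\|\le C_{k_0}(n/|m|)^{k_0}$. Therefore
$$M_c=\sum_{1\le k<k_0}c_k\Pi_k+\sum_ma_mQ_m$$
has norm $O(n^{k_0})$. Since $M_c$ annihilates constants, $A_n(c)\le\|M_c\|$.

**Necessity.** We use two classical facts (DeVore & Lorentz, 1993). Markov's inequality states that $\|h'\|_\infty\le2d^2\|h\|_\infty$ on $[0,1]$ for polynomials of degree at most $d$. Jackson's theorem states that the best uniform approximation of $g\in C^r[0,1]$ by such polynomials has error at most $C_rd^{-r}\|g\|_{C^r}$.

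Suppose that $A_n(c)\le Cn^\kappa$ with $\kappa\ge0$. Let $g$ be a real polynomial of degree at most $d$, where $d\ge1$, and take $n=d^4$. Then $\nu_g(T)=h(t/n)$ for a polynomial $h$ of degree at most $d$, and $g(p)=\mathbb E\,h(X/n)$ with $X\sim\operatorname{Bin}(n,p)$. Taylor's theorem and Markov's inequality give
$$\|g-h\|_\infty\le\frac{\|h''\|_\infty}{8n}\le\frac12\|h\|_\infty.$$
Thus $\|\nu_g\|_\infty\le2\|g\|_\infty$. By (2),
$$\|Lg\|_\infty\le\|M_c\nu_g\|_\infty\le4Cd^{4\kappa}\|g\|_\infty.\tag{6}$$

Fix an integer $r>4\kappa$. For any real polynomial $g$, let $g_l$ be its best approximation of degree at most $2^l$. Applying (6) and Jackson's theorem to the finite sum $g=g_0+\sum_l(g_{l+1}-g_l)$ gives $\|Lg\|_\infty\le C'\|g\|_{C^r}$. So $L$ extends to a bounded map from $C^r[0,1]$ to $C[0,1]$.

It follows that $a_m=\operatorname{Re}\langle Le_m,e_1\rangle=O(|m|^r)$. For $k\ge k_0=r+2$, we apply $L$ to (3), pair with $e_1$ and take real parts to obtain (1). ∎

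### A.5. Proof of Theorem 3.5

Theorem 3.1 of Hedenmalm et al. (1997) gives the following. Dirichlet convolution with a real sequence $(\alpha_m)_{m\ge1}$ is bounded on $\ell^2(\mathbb N)$ if and only if $F(z)=\sum\alpha_mm^{-z}$ lies in $\mathcal H^\infty$, and its norm is then $\|F\|_\infty$. In that case $\alpha\in\ell^2$, so the series converges absolutely for $z\ge1$.

Real sequences $(a_m)_{m\in\mathbb Z^*}$ correspond bijectively to pairs of formal series
$$F_\pm(z)=\sum_{m\ge1}(a_m\pm a_{-m})m^{-z}.$$
Under this correspondence, (1) says that $c_k=F_+(k)$ for even $k$ and $c_k=F_-(k)$ for odd $k$.

Let $C_a$ map the unit vector $\delta_l$ of $\ell^2(\mathbb Z^*)$ to $\sum_ma_m\delta_{lm}$. On the orthogonal subspaces of even and odd sequences, it acts as Dirichlet convolution with the coefficients of $F_+$ and $F_-$. Hence $C_a$ is bounded if and only if both series lie in $\mathcal H^\infty$, and then $\|C_a\|=\max_\pm\|F_\pm\|_\infty$.

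**Necessity.** Let $V(c)<\infty$. By Lemmas A.1 and A.3, (1) holds for all $k\ge1$, and the matrix of $L$ on $(e_j)_{j\ne0}$ is the transpose of that of $C_a$. Thus $\|C_a\|\le V(c)$.

**Sufficiency.** Let $C_a$ be bounded and let (1) hold for all $k\ge1$. We lift a game to a function of arrival times $u\in[0,1)^{n+1}$ by
$$\iota\nu(u_0,\dots,u_n)=\nu(\{i:u_i<u_0\}).$$
For uniform $u$, this coalition has law $\omega$. Parseval's identity gives
$$(\operatorname{sd}\nu)^2=\sum_{\xi\in\mathbb Z^{n+1}\setminus\{0\}}|\widehat{\iota\nu}(\xi)|^2.$$

Let $m\ge1$ and $d\in\{0,\dots,m-1\}^{n+1}$. Then $u_i+d_i<u_0+d_0$ holds exactly when $d_i<d_0$, or when $d_i=d_0$ and $u_i<u_0$. Reading $d_i$ as the batch of player $i$, we obtain
$$\iota P_m\nu(u)=m^{-n-1}\sum_d\iota\nu\Big(\frac{u+d}m\Big).$$
Also $\iota P_{-1}\nu(u)=\iota\nu(\mathbf 1-u)$ almost everywhere. Taking Fourier coefficients yields $\widehat{\iota P_m\nu}(\xi)=\widehat{\iota\nu}(m\xi)$ for all $m\in\mathbb Z^*$.

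Since $P_m\Pi_k=m^{-k}\Pi_k$, it follows that $\widehat{\iota\Pi_k\nu}(m\xi)=m^{-k}\,\widehat{\iota\Pi_k\nu}(\xi)$. Multiply by $a_m$ and sum over $m$ and $k\ge1$. As $\Pi_0\nu$ is constant, this gives
$$\widehat{\iota M_c\nu}(\xi)=\sum_ma_m\,\widehat{\iota\nu}(m\xi)\qquad(\xi\ne0).$$
The non-zero frequencies split into disjoint sets $\mathbb Z^*\xi$ with $\xi$ primitive. On each such set, the last formula is the action of the adjoint of $C_a$. Summing squares gives $\operatorname{sd}\hat\nu_c\le\|C_a\|\operatorname{sd}\nu$. ∎

### A.6. Proof of Corollary 3.6

By Theorems 3.4 and 3.5, (1) holds with absolute convergence for all large $k$. Lemma A.2 gives the first claim. If $c$ is stable in either sense, then (1) holds for all $k\ge1$. If $c$ also has finite support, Lemma A.2 forces $a=0$ and hence $c=0$. ∎

### A.7. Proof of Theorem 3.7

Let $|S|=j$. The derivative $\partial_S$ commutes with $J$ and lowers degrees by $j$. Thus, as games on $N\setminus S$,
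$$\Delta_S\hat\nu_c=W\Delta_S\nu,\qquad W=\sum_{k\ge0}c_{k+j}\Pi_k.$$
If $c$ has the stated form, then $W=\theta(\{0\})\Pi_0+\sum_m\theta(\{1/m\})P_m$. This operator preserves non-negativity, which proves sufficiency.

Conversely, let $h\ge0$ be any game on $N\setminus S$. For a large constant $C$, the game
$$x^Sh+C\sum_{|R|=j,\ R\ne S}x^R$$
is $j$-increasing, and its $S$-derivative is $h$. Hence $Wh\ge0$. For every number of players, $W$ is therefore a non-negative matrix with row sums $c_j$.

The shifted schedule $c'_k=c_{k+j}$ consequently has $A(c')\le c_j$. By Theorem 3.3, $c_{k+j}=\sum_ma_mm^{-k}$ for $k\ge1$, with $\|a\|_1\le c_j$.

Let $L$ be the operator belonging to $c'$. If a polynomial $g$ is strictly positive on $[0,1]$, then $\nu_g\ge0$ for large $n$, and so $W\nu_g\ge0$. Evaluating the extension on the diagonal gives $Lg+c_j\int g\ge0$. By density, this holds for all continuous $g\ge0$. Apply it to $g_{m,x}$ at the point $x$ and integrate over $x$. By (5),
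$$\Big(1-\frac1d\Big)a_m+\frac{c_j}d\ge0.$$
Letting $d\to\infty$ gives $a_m\ge0$. We may thus take $\theta(\{1/m\})=a_m$ and $\theta(\{0\})=c_j-\sum_ma_m$. ∎

### A.8. Proof of Theorem 3.8

Write $U=U_{1/m}$ and $\Psi=\Psi_{1/m}=\sum_k\psi_kz^k$, as in (4). The rows of the matrix $U$ sum to one, so
$$A_n(c)=\frac12\max_{T,T'}\sum_R|U(T,R)-U(T',R)|\le\|U\|_{\infty\to\infty}.\tag{7}$$
The function $\Psi$ has at most simple poles, at $2\pi\mathrm ijm$ for $j\in\mathbb Z^*$, with residues $e^{2\pi\mathrm ijm}-1$. Parts (a) and (c) isolate the nearest poles, as in the classical asymptotics of Bernoulli polynomials (cf. Dilcher, 1987).

**Part (a).** Let $z_1=2\pi\mathrm im$. Subtracting the poles at $\pm z_1$ gives
$$\psi_k=-2\operatorname{Re}\big[(e^{z_1}-1)z_1^{-k-1}\big]+O\big((3\pi m)^{-k}\big).$$

Let $f$ be the extension of the game that equals one at $R$ and zero elsewhere, and let $r=|R|$. Then
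$$f(\mathbf 1_T/m+y\mathbf 1)=(-1)^{n-r}\prod_i(y+\alpha_i),\qquad\alpha_i=\frac{\mathbf 1_{i\in T}}m-\mathbf 1_{i\notin R}\in[-1,1].$$
By (4),
$$U(T,R)=(-1)^{n-r}\,n!\sum_{j=0}^n\psi_{n-j}\frac{\sigma_j(\alpha)}{j!}.$$

We have $|\sigma_j(\alpha)|\le1$. For fixed $j$, comparing sampling with and without replacement gives $\sigma_j(\alpha)=\bar\alpha^j+O(1/n)$ uniformly, where $\bar\alpha=t/(mn)-1+r/n$ is the mean of the $\alpha_i$. Therefore
$$\sum_{j\le n}\frac{z_1^j\sigma_j(\alpha)}{j!}=e^{z_1\bar\alpha}+o(1).$$
Using $e^{z_1}-1=2\mathrm i\sin(\pi m)e^{z_1/2}$, we obtain, uniformly in $T$ and $R$,
$$U(T,R)=\frac{(-1)^{n-r+1}\,n!}{(2\pi m)^{n+1}}\Big[4\sin(\pi m)\cos\Big(\frac{2\pi t}n+2\pi m\Big(\frac rn-\frac12\Big)-\frac{n\pi}2\Big)+o(1)\Big].$$

All but $o(2^n)$ coalitions $R$ satisfy $|r/n-1/2|\le n^{-1/4}$. As $t$ varies, the oscillation of $\cos(2\pi t/n-n\pi/2)$ is $2-o(1)$. Inserting this into (7) gives
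$$A_n(c)=\frac{2^n\,n!}{(2\pi m)^{n+1}}\big(4|\sin\pi m|+o(1)\big),$$
which is (a).

**Part (b).** Let $Y$ have the logistic density $\frac\pi2\operatorname{sech}^2(\pi y)\le2\pi e^{-2\pi|y|}$. Its characteristic function gives $\mathbb E\,e^{(\mathrm iY-1/2)w}=w/(e^w-1)$ near $w=0$. Write $m=2h+\vartheta$ with $h$ an integer and $0\le\vartheta<2$. Summing geometric series shows that
$$m\Psi(mw)=\frac{e^{mw}-1}{e^w-1}=\sum_{j=0}^{h-1}\big(e^{jw}+e^{(h+\vartheta+j)w}\big)+\int_h^{h+\vartheta}\mathbb E\,e^{(v-1/2+\mathrm iY)w}\,dv.$$
Substitute $w=D/m$ and apply (4). A term $e^{yw}$ then contributes $\frac1mf((x+y\mathbf 1)/m)$ to $Uf(x)$.

Let $\|\nu\|_\infty\le1$ and $x\in\{0,1\}^n$. The $2h$ discrete terms evaluate $f$ inside $[0,1]^n$, so together they contribute at most $1$ in absolute value.

In the integral, every coordinate of the argument has the form $\frac12+\xi_i$ with $|\operatorname{Re}\xi_i|\le3/(2m)$ and $\operatorname{Im}\xi_i=Y/m$. At such a point,
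$$|f|\le\prod_i\big(|\tfrac12+\xi_i|+|\tfrac12-\xi_i|\big)\le\prod_i\big(1+4|\xi_i|^2\big)^{1/2}\le\Big(1+\frac9{m^2}\Big)^{n/2}\Big(1+\frac{4Y^2}{m^2}\Big)^{n/2}.$$
By the definition of $\gamma$, this is at most $e^{9n/(2m^2)}e^{2\pi\gamma n|Y|/m}$. The density bound gives $\mathbb E\,e^{2\pi\gamma n|Y|/m}\le2m/(m-\gamma n)$. Multiplying by $\vartheta/m\le2/m$ and using (7) proves (b).

**Part (c).** The maximizer $u$ in the definition of $\gamma$ is the unique positive solution of $\log(1+u^2)=2u^2/(1+u^2)$. Comparing both sides at $\sqrt3$ and at $2$ shows that $\sqrt3<u<2$. With $\chi=1/(1+u^2)<1/4$, we have
$$\pi\gamma=u\chi,\qquad e^{\chi-1}=\sqrt\chi.$$

Let $\eta=2\mathrm iu/(1-\mathrm iu)$. Then $|1+\eta|=1$, so the complex game $\nu(T)=(1+\eta)^t$ has modulus one. Since $U=\Pi_0+M_c$, inequality (2) gives $|U\nu(\emptyset)|\le1+2A_n(c)$. The extension of this game satisfies $f(y\mathbf 1)=(1+\eta y)^n$. By (4),
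$$U\nu(\emptyset)=n!\,[\zeta^n]\,E(\zeta),\qquad E(\zeta)=e^\zeta\Psi(\eta\zeta)=\frac{e^{(1+\eta)\zeta}-e^\zeta}{m(e^{\eta\zeta/m}-1)}.$$
The possible poles of $E$ are $j\zeta_1$ for $j\in\mathbb Z^*$, where $\zeta_1=2\pi\mathrm im/\eta=\pi m(1/u-\mathrm i)$. With $\tau=m/(\gamma n)\le1$, we have
$$\operatorname{Re}\zeta_1=\tau\chi n,\qquad|\zeta_1|=\tau\sqrt\chi\,n\ge\pi.$$

Choose a radius $r_0\in[n,n+2]$ at distance at least $1$ from all multiples of $|\zeta_1|$. On the circle $|\zeta|=r_0$, the point $\eta\zeta/m$ has distance at least $|\eta|/m\ge1/m$ from $2\pi\mathrm i\mathbb Z$. For an absolute constant $C_0>0$, we have $|e^w-1|\ge C_0\min(1,\operatorname{dist}(w,2\pi\mathrm i\mathbb Z))$. Hence $|E|\le2e^{r_0}/C_0$ on this circle.

By Stirling's formula, the integral of $n!E(\zeta)\zeta^{-n-1}$ over the circle is $O(\sqrt n)$. The residue theorem yields
$$U\nu(\emptyset)=-\sum_{0<|j\zeta_1|<r_0}I_j+O(\sqrt n),\qquad I_j=\frac{n!\,e^{j\zeta_1}(e^{2\pi\mathrm ijm}-1)}{\eta\,(j\zeta_1)^{n+1}}.$$
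The terms $j=\pm1$ occur because $|\zeta_1|<n/2$.

The term $I_1$ dominates this sum. First, $|I_{-1}|=e^{-2\pi m/u}|I_1|\le e^{-\pi}|I_1|$. For the terms with $|j|\ge2$, we use $|\sin\pi jm|\le|j||\sin\pi m|$ and $(j-1)\operatorname{Re}\zeta_1\le\sqrt\chi\,r_0\le(n+2)/2$. Their total modulus is at most
$$2e^{(n+2)/2}\sum_{j\ge2}j^{-n}\,|I_1|=o(1)\,|I_1|.$$
So the sum has modulus at least $|I_1|/2$ once $n$ exceeds an absolute constant.

Finally, $n!\ge(n/e)^n$ and $e^{\tau-1}\ge\tau$ give
$$|I_1|\ge\frac{|\sin\pi m|}{\pi m}\Big(\frac{e^{\tau\chi-1}}{\tau\sqrt\chi}\Big)^n=\frac{|\sin\pi m|}{\pi m}\Big(\frac{e^{(\tau-1)\chi}}\tau\Big)^n\ge\frac{|\sin\pi m|}{\pi m}\,\tau^{-3n/4}.$$
Since $\pi m\le u\chi n\le n/2$, claim (c) follows for large $n$. Enlarging $C$ covers the remaining $n$. ∎

### A.9. Proof of Proposition 3.9

Let $g=\beta_{k+2}-\beta_k$, which has degree at most $n$. By (3), $\langle Lg,e_1\rangle=c_{k+2}-c_k$. Lemma A.1, inequality (2) and the bound $|\sigma_j(T)|\le1$ give
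$$|c_{k+2}-c_k|\le\|M_c\nu_g\|_\infty\le2A_n(c)\sum_{j\ge0}\frac{|g^{(j)}(0)|}{j!}.$$

Set $\beta_l=0$ for $l<0$, so that $\beta_l'=2\pi\mathrm i\,\beta_{l-1}$ for all integers $l$. There is an absolute constant $C'$ with $|\beta_{l+2}(0)-\beta_l(0)|\le C'2^{-l}$ for all $l$. For $l\ge2$ this follows from (3), since the terms $j=\pm1$ cancel, and only finitely many other $l$ give a non-zero difference.

Hence $|g^{(j)}(0)|\le C'2^{-k}(4\pi)^j$, and the claim holds with $C=2C'e^{4\pi}$. ∎
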